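# Iterating Consistency Models in High Dimension: Minimax Lower Bounds, Exact Constants and No Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

The multistep sampler for a consistency model (CM) alternates Gaussian noising with one network call. For strongly log-concave targets, Spagnoletti et al. (2026) bound its Wasserstein error by a dimension-free certificate. We ask whether any other use of the same network can do better. We prove lower bounds for all randomized adaptive algorithms that receive one draw from the initial law and call the CM $n$ times at arbitrary inputs. At a single noise level, the minimax error is asymptotic to the certificate itself as the dimension grows, constants included. For general sets of levels and error profiles, the optimized certificate is optimal up to an explicit factor. This factor is at most $\sqrt{n+2}$, and it tends to one when the last step reduces the certificate by a large factor. The hard targets have condition number arbitrarily close to one, but they cannot be Gaussian: on all Gaussian targets, a momentum sampler needs quadratically fewer calls at low noise.

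## 1 Introduction

A consistency model (CM) learns the map that sends a noisy point to the end of its probability-flow trajectory (Song et al., 2023). Samples are usually refined by adding fresh noise and calling the model again. The cost is the number $n$ of calls, which is typically below ten, while the dimension $d$ is in the thousands.

Spagnoletti et al. (2026) analyze this iteration. For an $m$-strongly log-concave target, a step at level $t$ multiplies their bound on the Wasserstein error by $q_t=(1+mt^2)^{-1/2}$ and adds the network error $E_t$. They call the resulting bound a certificate, and show that the iteration attains it on a Gaussian target. Their analysis of this sampler therefore cannot be improved.

The sampler itself might still be improved. It discards every iterate but the last, and fixed-point iterations of this kind can often be accelerated by momentum or extrapolation. An algorithm could also spend calls on estimating the bias of the network. We determine how much such methods can gain. Our results are as follows.

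- **Exact minimax error.** No algorithm improves the contraction factor $\prod_kq_{t_k}$ uniformly in the dimension. If the largest available level has the lowest error plateau, repeating that level is asymptotically minimax optimal, with the exact constant.
- **General schedules.** For every error profile with a positive plateau, the best certificate is within a factor $\sqrt{n+2}$ of the minimax error. For the two basic profiles of Spagnoletti et al. (2026), the factor tends to one as the network becomes accurate.
- **Gaussian targets are easier.** A Chebyshev momentum sampler preserves every Gaussian target and beats the certificate. An arbitrarily small perturbation of the Hessian removes this gain for every algorithm.

**Relation to existing work.** Lyu et al. (2024), Chen et al. (2025) and Spagnoletti et al. (2026) prove upper bounds for the multistep sampler. Published query lower bounds for sampling concern local oracles. With approximate scores, general targets need about $\sqrt d$ queries (Xun and Price, 2026; Chen et al., 2026; Wang and Zhang, 2026). With gradients, the high-dimensional instances of Chewi et al. (2023) are Gaussian, and recent work shows that the cost grows with $d$ even at a fixed condition number (OpenAI, 2026; Zhou and Suzuki, 2026; arXiv:2612.37448). Zhou and Suzuki (2026) also exclude acceleration when log-concavity is weakened to a log-Sobolev inequality. These bounds do not cover a CM call, which integrates the score along a whole trajectory.

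Exact lower bounds are known for general fixed-point problems (Park and Ryu, 2022). Their worst-case maps are affine and nonsymmetric, whereas the flow map of a Gaussian is symmetric. We use a weak mixed $p$-spin perturbation instead. Two ingredients are borrowed: Gaussian conditioning on adaptive queries (Bolthausen, 2014), and testing along a direction that the queries cannot see (Traub et al., 1988). The new step is an interpolation argument showing that the calls of any accurate sampler must form a chain. Our Gaussian sampler adapts the Chebyshev acceleration of Gibbs sampling due to Fox and Parker (2017).

## 2 Background

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $W_2$ for the 2-Wasserstein distance, and $\gamma=\mathcal N(0,\mathrm{Id})$ on $\mathbb R^d$. For a target $\pi$, let $\pi_t=\pi*\mathcal N(0,t^2\mathrm{Id})$.

**Consistency models.** Let $\Phi_t$ be the flow from time $t$ to time $0$ of
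$$\dot x_t=-t\nabla\log\pi_t(x_t).\tag{1}$$
It transports $\pi_t$ to $\pi$. A CM is an approximation $\widetilde\Phi_t$ of $\Phi_t$. Other parametrizations $\alpha_tX+\sigma_tZ$, such as TrigFlow, reduce to this one by dividing the input by $\alpha_t$.

The multistep sampler starts from $X_0\sim\rho_0$ and sets $X_k=\widetilde\Phi_{t_k}(X_{k-1}+t_kZ_k)$, with independent $Z_k\sim\gamma$. Suppose that $\pi$ is $m$-strongly log-concave and $\sup_x\|\widetilde\Phi_t(x)-\Phi_t(x)\|\le E_t$. Proposition 3.1 of Spagnoletti et al. (2026), with the stability constant of their Corollary 3.4, gives
$$W_2(\mathrm{Law}\,X_n,\pi)\le W_2(\rho_0,\pi)\prod_{k=1}^nq_{t_k}+\sum_{k=1}^nE_{t_k}\prod_{j>k}q_{t_j},\qquad q_t=(1+mt^2)^{-1/2}.\tag{2}$$

## 3 Main results

### 3.1 The minimax error of consistency sampling

Fix $m>0$, $n\ge1$ and a nonempty bounded Borel set $\mathcal T\subset(0,\infty)$ of levels, and put $T=\sup\mathcal T$. We measure all errors in units of the initial error $D$, and fix a Borel profile $\varepsilon:\mathcal T\to(0,\infty)$. An *instance* $(\pi,\rho_0,\widetilde\Phi)$ is admissible if it satisfies the following.

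**A1.** $\pi=e^{-f}$, where $f\in C^2$ has a bounded Hessian and $\nabla^2f\succeq m\,\mathrm{Id}$.

**A2.** $\widetilde\Phi$ is Borel, and $\|\widetilde\Phi_t(x)-\Phi_t(x)\|\le E_t:=D\varepsilon_t$ for all $x\in\mathbb R^d$ and $t\in\mathcal T$.

**A3.** $W_2(\rho_0,\pi)\le D$.

An *$n$-call sampler* knows $d,m,D,\varepsilon$. It receives one draw $X_0\sim\rho_0$ and an independent random seed. For $j=1,\dots,n$ it chooses $(x_j,t_j)\in\mathbb R^d\times\mathcal T$ and observes $\widetilde\Phi_{t_j}(x_j)$. It then outputs $X$. Each choice may be any measurable function of the past. Define
$$\mathcal R_n=\frac1D\ \inf_{\text{samplers}}\ \sup_{\text{admissible instances}}W_2(\mathrm{Law}\,X,\pi).$$

The best certificate (2) over schedules of length at most $k$ is $Db_k$, and the lowest plateau is $DF$, where
$$b_0=1,\qquad b_k=\min\Big\{b_{k-1},\ \inf_{t\in\mathcal T}(q_tb_{k-1}+\varepsilon_t)\Big\},\qquad F=\inf_{t\in\mathcal T}\frac{\varepsilon_t}{1-q_t}.$$
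Thus $\mathcal R_n\le b_n$ in every dimension. We assume $0<F\le1$, which implies $b_k\ge F$. If $F>1$, no step lowers the certificate.

Limits are taken as $d\to\infty$, along any sequence $D=D_d$ such that
$$D\to\infty,\qquad D/\sqrt d\to0.\tag{3}$$
The initial error is then large compared with the spread of one coordinate and small compared with the spread of the whole sample.

**Theorem 3.1 (Contraction and plateau).** *Under (3),*
$$\liminf_{d\to\infty}\mathcal R_n\ge q_T^n+(1-q_T^n)F.\tag{4}$$
*For samplers whose levels always satisfy $\prod_jq_{t_j}\ge Q$, the same bound holds with $Q$ in place of $q_T^n$. If $T\in\mathcal T$ attains the infimum defining $F$, then*
$$\lim_{d\to\infty}\mathcal R_n=q_T^n+\varepsilon_T\,\frac{1-q_T^n}{1-q_T},\tag{5}$$
*which is the certificate for repeating the level $T$.*

The proof is in Appendix B. It also applies if A1 is strengthened to $m\,\mathrm{Id}\preceq\nabla^2f\preceq(1+\eta)m\,\mathrm{Id}$, for any fixed $\eta>0$.

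**When equality holds.** Equation (5) applies whenever a single level is available, and whenever the error budget is the same at all levels. It also applies to $\mathcal T=(0,T]$ with $mT^2\le1$ and $E_t\propto\operatorname{arcsinh}(\sqrt m\,t)$, the profile fitted in the experiments of Spagnoletti et al. (2026). Indeed, with $u=\operatorname{arcsinh}(\sqrt m\,t)$ the plateau is proportional to $u/(1-\operatorname{sech}u)$. This ratio decreases while $\sinh u\le1$, because its denominator is convex there and vanishes at zero.

**No dimension-free acceleration.** Suppose that $n$-call samplers guarantee an error of at most $\alpha D+\alpha'\sup_tE_t$ in every dimension and for every error budget. Taking a constant profile and letting it tend to zero in (4) gives $\alpha\ge q_T^n$. Faster contraction is therefore impossible, however large an amplification $\alpha'$ of the network error one accepts.

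**Remark 3.2 (Smooth maps and derivatives).** The learned maps used for Theorem 3.1 are smooth and $q_t$-Lipschitz. Hence the lower bound also applies under the assumptions of the learned-map recursion of Spagnoletti et al. (2026, Proposition 3.9). It remains true if each call returns all spatial derivatives of $\widetilde\Phi_t$ up to any fixed order, including the full Jacobian. Both claims are proved in Appendix B.

### 3.2 General schedules and error profiles

When large levels are inaccurate, the best schedule uses several levels and (4) can be far below $b_n$. The next result accounts for the errors made along the schedule.

**Theorem 3.3 (General profiles).** *Under (3),*
$$\frac{b_n}{\sqrt{1+(n+1)(b_n/b_{n-1})^2}}\le\liminf_{d\to\infty}\mathcal R_n\le\limsup_{d\to\infty}\mathcal R_n\le b_n.$$
*In particular, the lower bound is at least $b_n/\sqrt{n+2}$.*

The proof is in Appendix B. The error profile in Corollary 3.4 of Spagnoletti et al. (2026) is a sum of two terms. For each of them, the theorem identifies the leading constant.

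**Corollary 3.4 (Accurate few-step models).** *Let $\mathcal T=(0,1/(\delta\sqrt m)]$ and fix $n$. As $\delta\to0$, both $\liminf_d\mathcal R_n$ and $\limsup_d\mathcal R_n$ are asymptotic to*
$$\begin{cases}(4\delta)^{1-2^{-n}}&\text{if }\varepsilon_t=\delta\big(\sqrt{1+mt^2}-1\big),\\[2pt] \delta\log^{\circ n}(1/\delta)&\text{if }\varepsilon_t=\delta\operatorname{arcsinh}(\sqrt m\,t),\end{cases}$$
*where $\log^{\circ n}$ is the $n$-fold iterated logarithm.*

The proof is in Appendix B. In these regimes, choosing the schedule by minimizing (2) is asymptotically optimal among all algorithms.

### 3.3 The Gaussian case, and acceleration

Fix a level $t$ and put $c_k=\cosh\big(k\operatorname{arcsinh}(\sqrt m\,t)\big)$. Set $w_0=1$ and $w_k=1+c_{k-1}/c_{k+1}$ for $k\ge1$. Consider the momentum sampler
$$X_{k+1}=w_k\,\widetilde\Phi_t\Big(X_k+t\sqrt{2/w_k-1}\;Z_k\Big)+(1-w_k)X_{k-1},\qquad 0\le k<n.\tag{6}$$

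**Proposition 3.5 (Acceleration for Gaussian targets).** *If the instance is admissible and $\pi$ is Gaussian, with any mean and covariance allowed by A1, then in every dimension*
$$W_2(\mathrm{Law}\,X_n,\pi)\le\frac D{c_n}+\Big(1-\frac1{c_n}\Big)\frac{E_t}{1-q_t}.$$

The proof is in Appendix C.

**Remark 3.6 (Comparison with Spagnoletti et al., 2026).** Their Section 3.4 attains (2) with a Gaussian target. On that target, (6) has the same plateau and replaces $q_t^n$ by $1/c_n$. For $mt^2=1$ and four calls, these factors are $1/4$ and $1/17$. For small $mt^2$, halving the excess over the plateau takes order $1/(\sqrt m\,t)$ calls with (6). By Theorem 3.1, order $1/(mt^2)$ calls are necessary for nearly Gaussian targets in sufficiently high dimension.

## 4 Conclusion

The certificate (2) describes the sampling problem as well as one particular sampler. Its contraction factor cannot be improved uniformly in the dimension. Its full value is asymptotically minimax at a repeated optimal level and in the few-step regimes of Corollary 3.4.

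The lower bounds fix $n$ before letting $d$ grow, so they allow acceleration at a dimension-dependent cost. They need a positive error budget, and the sampler sees $\rho_0$ through a single draw. The learned maps used for Theorem 3.3 satisfy A2 but are not flows of an approximate score. We do not know whether $\mathcal R_n\to b_n$ for every profile.

## A A random perturbation of the Gaussian and its probability flow

In this appendix $q_t=(1+t^2)^{-1/2}$. Constants $C$ do not depend on $d$, and "with high probability" means with probability tending to one. Put $\lambda=D^{3/4}d^{1/8}$. By (3),
$$D=o(\lambda),\qquad\lambda=o(\sqrt d),\qquad\lambda^2/\sqrt d=o(D).$$

Let $N=2(2n+2)^2$. For $1\le p\le N$ and $0\le k\le N$, let $g_{p,k}\in(\mathbb R^d)^{\otimes p}$ be independent tensors with i.i.d. standard normal entries. Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set
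$$G_{p,k}(y)=d^{-p/2}\langle g_{p,k},y^{\otimes p}\rangle,\qquad s(y)=\|y\|^2/d-1,\qquad\chi_k(s)=s^k\chi(s).$$
For $0\le q\le1$ define
$$U_q(y)=\sum_{p,k}\chi_k\big(q^2s(y)\big)\,G_{p,k}(qy),\qquad H_q=q\,\partial_qU_q,\qquad M_q(y)=y+\lambda\nabla(U_1-U_q)(y).$$
Note that $U_0=0$ and that $U_q$ is linear in $g=(g_{p,k})$. Let $\pi^g\propto e^{\lambda H_1}\gamma$, and let $\Phi^g_t$ be its flow map.

**Lemma A.1 (Linearized flow).** *With high probability, the following hold for all $x,y\in\mathbb R^d$, $q\in[0,1]$ and $t>0$:*

*(a) $\|\lambda\nabla^2H_1(y)\|\le C\lambda/\sqrt d$;*

*(b) $\|\nabla M_q(y)-\mathrm{Id}\|\le C(1-q)\lambda/\sqrt d$;*

*(c) $\|\Phi_t^g(x)-M_{q_t}(q_tx)\|\le C(1-q_t)\lambda^2/\sqrt d$;*

*(d) $W_2\big((M_0)_\#\gamma,\pi^g\big)\le C\lambda^2/\sqrt d$.*

*Proof. Step 1: derivative bounds.* With high probability, a standard Gaussian tensor of fixed order has norm at most $C\sqrt d$ as a multilinear form (Tomioka and Suzuki, 2014). Contracting two of its indices and dividing by $\sqrt d$ gives another standard Gaussian tensor. Hence, with high probability, on $\|u\|\le2\sqrt d$,
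$$\|\nabla^iG_{p,k}(u)\|\le Cd^{(1-i)/2}\quad(i=0,1,2),\qquad\|\nabla^i\Delta G_{p,k}(u)\|\le Cd^{-i/2}\quad(i=0,1).\tag{7}$$

Put $\alpha_{p,k}(s)=p\chi_k(s)+2s\chi_k'(s)$. Then $H_q(y)=K_q(qy)$, where
$$K_q(u)=\sum_{p,k}\alpha_{p,k}\big(\|u\|^2/d-q^2\big)\,G_{p,k}(u).$$
The radial factors vanish for $\|u\|^2>3d$, and their $i$-th derivatives have norm at most $Cd^{-i/2}$. Thus $\|\nabla K_q\|\le C$ and $\|\nabla^2K_q\|\le C/\sqrt d$ everywhere, uniformly in $q$. This proves (a). It also proves (b), since
$$M_q(y)=y+\lambda\int_q^1r^{-1}\nabla H_r(y)\,dr=y+\lambda\int_q^1(\nabla K_r)(ry)\,dr.\tag{8}$$

*Step 2: Gaussian smoothing.* Let $P_q\phi(y)=\mathbb E\,\phi(qy+\sqrt{1-q^2}Z)$ with $Z\sim\gamma$, and let $\mathcal A=\Delta-y\cdot\nabla$. Then $q\partial_qP_q=-P_q\mathcal A$ and $\nabla P_q=qP_q\nabla$. Using $u\cdot\nabla G_{p,k}=pG_{p,k}$, we compute
$$(q\partial_q+\mathcal A)H_q(y)=(q\partial_qK_q+q^2\Delta K_q)(qy)=q^2S_q(qy),$$
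$$S_q(u)=\sum_{p,k}\Big[\alpha_{p,k}\,\Delta G_{p,k}(u)+\frac4d\Big(p\,\alpha_{p,k}'+\frac{\|u\|^2}d\alpha_{p,k}''\Big)G_{p,k}(u)\Big].$$
Here $\alpha_{p,k}$ and its derivatives are evaluated at $\|u\|^2/d-q^2$. By (7), $\|\nabla S_q\|\le C/\sqrt d$. Differentiating $r\mapsto P_{q/r}H_r$ gives
$$P_qH_1-H_q=\int_q^1r\,P_{q/r}\big[S_r(r\,\cdot)\big]\,dr.$$
Taking gradients and dividing by $q$, we obtain
$$\|P_q\nabla H_1-q^{-1}\nabla H_q\|\le C/\sqrt d.\tag{9}$$

*Step 3: the flow.* If $V\sim\pi^g$, then $q_t(V+tZ)$ has law proportional to $(P_{q_t}e^{\lambda H_1})\gamma$. In the variables $q=q_t$ and $y=qx$, equation (1) therefore reads
$$\frac{dy}{dq}=\frac1q\nabla\log P_qe^{\lambda H_1}(y)=\int\lambda\nabla H_1\,d\mu',$$
where $\mu=\mathcal N(qy,(1-q^2)\mathrm{Id})$ and $\mu'\propto e^{\lambda H_1}\mu$. Talagrand's transport inequality and the Gaussian log-Sobolev inequality give
$$W_2^2(\mu',\mu)\le2\,\mathrm{KL}(\mu'\|\mu)\le\int\|\lambda\nabla H_1\|^2d\mu'\le C\lambda^2.$$
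By (a), the velocity is within $C\lambda^2/\sqrt d$ of $\lambda P_q\nabla H_1(y)$.

The velocity has norm at most $C\lambda$, so a trajectory stays within $C\lambda$ of its starting point. Evaluating $\lambda P_q\nabla H_1$ at the starting point therefore changes it by at most $C\lambda^2/\sqrt d$, again by (a). Integrating over $[q_t,1]$ and using (8) and (9) proves (c).

Finally, $\Phi^g_t(V+tZ)\sim\pi^g$. As $t\to\infty$, $q_t(V+tZ)\to Z$ in $L^2$, and $M_{q_t}\to M_0$ uniformly by (8). Thus (b) and (c) imply (d). ∎

The next lemma gives tests that every accurate sample must pass.

**Lemma A.2 (Values at an accurate sample).** *Let $Y\sim\gamma$ be independent of $g$, and let $X$ be any random vector with $\|X-M_0(Y)\|=o_P(\lambda)$. Then, in probability,*
$$\|X\|^2/d\to1,\qquad\lambda^{-1}G_{p,k}(X)\to p\,\mathbf 1_{\{k=0\}}.$$

*Proof.* By (8), $\|X-Y\|=O_P(\lambda)=o_P(\sqrt d)$, which gives the first claim. Taylor's formula and (7) give
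$$G_{p,k}(X)=G_{p,k}(Y)+\lambda\langle\nabla G_{p,k}(Y),\nabla U_1(Y)\rangle+o_P(\lambda).$$
Write $s=s(Y)=o_P(1)$. Given $Y$, the variable $G_{p,k}(Y)$ is centered with variance $(1+s)^p$, so it is $O_P(1)$. It follows that $\nabla U_1(Y)=\sum_p\nabla G_{p,0}(Y)+o_P(1)$.

Given $Y$, the vectors $\nabla G_{p,k}(Y)$ are independent centered Gaussians, with covariances
$$d^{-1}\big[p(1+s)^{p-1}\mathrm{Id}+p(p-1)(1+s)^{p-2}YY^\top/d\big].$$
Their squared norms tend to $p$ and their pairwise inner products tend to zero. This proves the second claim. ∎

## B Proofs of the main results

**Proof sketch.** We construct instances in which every reply is an affine function of one hidden Gaussian vector. Each call is represented by an edge from its overlap $\beta$ with the final output to $q_t\beta$. Unless these edges connect overlap $1$ to the overlap of the initial sample, some combination of the tests in Lemma A.2 is invisible to the sampler, and its output fails that test. A connecting path is a schedule, and its weighted length is the certificate of that schedule.

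### B.1 The hard instances

**Normalization.** Fix $m'>m$ and let $q_t'=(1+m't^2)^{-1/2}$. Then
$$\sqrt{m/m'}\,q_t\le q_t'\le q_t,\qquad1-q_t\le1-q_t'\le(m'/m)(1-q_t).$$
The last inequality follows from concavity of $u\mapsto1-(1+u)^{-1/2}$. Hence the products of contraction factors, the plateau and the certificates computed from $q'$ converge to the original ones as $m'\downarrow m$. It suffices to prove the lower bounds for these quantities.

Rescale space, levels and $D$ so that $m'=1$, and drop the primes. We now have $q_t=(1+t^2)^{-1/2}$, while A1 requires only $\nabla^2f\succeq m\,\mathrm{Id}$ for a fixed $m<1$.

Suppose that, along a subsequence of dimensions, there are samplers with worst-case error at most $RD$, where $R$ is a constant. We bound $R$ from below.

**Construction.** Let $J=\lceil D\rceil$, and denote the standard basis of $\mathbb R^{J+2}$ by $e_*,e_0,\dots,e_J$. Let $\Gamma\in\mathbb R^{d\times(J+2)}$ have i.i.d. $\mathcal N(0,1/d)$ entries. Since $J=o(d)$, we have $\|\Gamma^\top\Gamma-\mathrm{Id}\|=o(1)$ with high probability.

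Partition $\mathbb R^{d+1}$ into equal cubes and give them independent uniform labels in $\{1,\dots,J\}$. Let $\iota(x,t)$ be the label of the cube containing $(x,t)$. Take $g,\Gamma,\iota$ independent. With $v_i=e_*\cos\theta+e_i\sin\theta$, define
$$\begin{aligned}\pi&=\text{the translate of }\pi^g\text{ by }-hD\,\Gamma e_*,\\ X_0&=M_0(y_0)+D\nu_0\,\Gamma v_0,\qquad y_0\sim\gamma,\\ \widetilde\Phi_t(x)&=M_{q_t}(q_tx)+D\nu(t)\,\Gamma v_{\iota(x,t)}.\end{aligned}$$
Here $y_0$ is independent of $(g,\Gamma,\iota)$, and $\rho_0$ is the law of $X_0$ given $(g,\Gamma)$. Fix $\kappa\in(0,1)$. We use two choices of parameters.

| | $\theta$ | $h$ | $\nu_0$ | $\nu(t)$ |
|---|---|---|---|---|
| Case I | $0$ | $\kappa F$ | $\kappa(1-F)$ | $0$ |
| Case II | fixed in $(0,\pi/2)$ | $0$ | $\kappa$ | $\kappa\varepsilon_t$ |

**Admissibility.** We work on the event that Lemma A.1 and the bound on $\Gamma$ hold. For large $d$, part (a) gives A1, with $\nabla^2f=\mathrm{Id}+o(1)$. Part (d) gives $W_2(\rho_0,\pi)\le(\kappa+o(1))D$, which is A3.

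The flow map of $\pi$ is $\Phi_t(x)=\Phi_t^g(x+hD\Gamma e_*)-hD\Gamma e_*$. By (b) and (c), uniformly in $x$ and $t$,
$$D^{-1}\|\widetilde\Phi_t(x)-\Phi_t(x)\|\le(1-q_t)(h+o(1))+(1+o(1))\nu(t)\le(\kappa+o(1))\varepsilon_t.$$
The last step uses $1-q_t\le\varepsilon_t/F$. Thus A2 holds. Call this high-probability event $\Omega$.

**Distinct labels.** We may assume that the sampler never repeats a pair $(x,t)$. It can reuse the stored reply and spend the call on a new point at the same level.

Consider an ideal run in which each call receives a fresh uniform label. This run does not depend on the cubes, and its calls are distinct points. Choose the cubes small enough that these points lie in distinct cubes with probability at least $1-1/d$. The real run can be coupled with the ideal one until a cube is visited twice. Hence the labels $\iota_0=0$ and $\iota_j=\iota(x_j,t_j)$ are all distinct with probability at least $1-1/d-n^2/J$.

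**Reduction to the hidden directions.** On $\Omega$, couple the output optimally with $M_0(Y)-hD\Gamma e_*$, where $Y\sim\gamma$ given the instance. Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Off $\Omega$, draw $Y\sim\gamma$ independently. Then $Y$ is independent of $(g,\Gamma,\iota)$, and Lemma A.1(d) gives
$$X=M_0(Y)-hD\,\Gamma e_*+D\mathcal E,\qquad\mathbb E\big[\|\mathcal E\|^2\mathbf 1_\Omega\big]\le R^2+o(1).$$
Since $D=o(\lambda)$, Lemma A.2 applies to $X$.

Put $\zeta=\Gamma^\top X/D$. The vector $M_0(Y)$ is independent of $\Gamma$ and has norm $O_P(\sqrt d)$, so $\|\Gamma^\top M_0(Y)\|=O_P(\sqrt J)=o_P(D)$. Hence $\|\zeta+he_*\|\le\|\mathcal E\|+o_P(1)$. For any constant $c$, we conclude that
$$\|\zeta+he_*\|\ge c-o_P(1)\quad\Longrightarrow\quad R\ge c.\tag{10}$$

### B.2 The graph of calls

For $1\le j\le n$, write $q_j=q_{t_j}$, $y_j=q_jx_j$ and $\nu_j=\nu(t_j)$. For the initial sample set $q_0=0$. With $\mu_j=\nu_jv_{\iota_j}$, the initial sample and the replies all have the form
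$$O_j=y_j+\lambda\nabla(U_1-U_{q_j})(y_j)+D\,\Gamma\mu_j,\qquad0\le j\le n.\tag{11}$$
Let $\mathcal F$ be the $\sigma$-field generated by $\iota$, $y_0$, the seed and $O_0,\dots,O_n$. The output $X$ is $\mathcal F$-measurable.

Put $\beta_j=\langle X,y_j\rangle/d$. Our graph has as vertices the following points of the $(\beta,s)$-plane:
$$a_\star=(1,0),\qquad a_j=(\beta_j,s(y_j))\quad(0\le j\le n),\qquad a_j'=(q_j\beta_j,q_j^2s(y_j))\quad(1\le j\le n).$$
The *call edge* $j\ge1$ joins $a_j$ to $a_j'$, and this direction is called forward. A *short edge* joins any two vertices at distance less than
$$\tau=(1-\kappa)Q_*^2/(2n+1),\qquad Q_*=q_T^n.$$
A *cluster* is a connected component for the short edges alone. Let $\mathcal C$ be the component of $a_\star$ for all edges.

**Lemma B.1 (Overlaps along a path).** *If a simple path leads from $a_\star$ to $(\beta,s)$, then $|s|<1$ and*
$$\kappa\prod_{j\text{ crossed forward}}q_j\le\beta\le2/Q_*.$$

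*Proof.* A call edge multiplies $\beta$ by $q_j^{\pm1}$ and $s$ by $q_j^{\pm2}$. Each is used at most once, so every partial product of the factors $q_j^{\pm1}$ lies in $[Q_*,1/Q_*]$. Let $\Pi$ be the full product. There are at most $2n+1$ short edges on the path. Therefore
$$|\beta-\Pi|\le(2n+1)\tau/Q_*\le(1-\kappa)\Pi,\qquad|s|\le(2n+1)\tau/Q_*^2<1.$$
Backward crossings only increase $\Pi$, which gives the claim. ∎

For a function $\omega$ on the vertices, define its slopes as follows. Set $\partial_j\omega=0$ if $a_j\notin\mathcal C$. Otherwise set
$$\partial_0\omega=\frac{\omega(a_0)}{\beta_0},\qquad\partial_j\omega=\frac{\omega(a_j)-\omega(a_j')}{\beta_j}\quad(j\ge1).$$

**Lemma B.2 (Identity satisfied by accurate samplers).** *Let $\omega$ and $z\in\mathbb R^{J+2}$ be $\mathcal F$-measurable, with $|\omega|\le C$ and $\|z\|\le C$. Suppose that $\omega$ is constant on clusters and zero outside $\mathcal C$, and that $\langle\mu_j,z\rangle=\partial_j\omega$ for $0\le j\le n$. Then*
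$$\langle\zeta,z\rangle=\omega(a_\star)+o_P(1).$$

The lemma can be applied on any event in $\mathcal F$, by setting $\omega$ and $z$ to zero on its complement.

*Proof. Step 1: an interpolating polynomial.* For a cluster $A\subset\mathcal C$ and $u\in\mathbb R^2$, let
$$\varphi_A(u)=1-\prod_{a\in A}\Bigg(1-\prod_{\tilde a\notin A}\frac{\|u-\tilde a\|^2}{\|a-\tilde a\|^2}\Bigg)^2,$$
where $\tilde a$ ranges over vertices. This polynomial equals $1$ on $A$ and $0$ at all other vertices, and its gradient vanishes at every vertex. Its coefficients are bounded by a constant, because $a$ is bounded by Lemma B.1 and $\|a-\tilde a\|\ge\tau$. This holds however large $\tilde a$ is.

Define a polynomial $\Lambda$ by
$$\Lambda(0)=0,\qquad\beta\Lambda'(\beta)=1-\prod_{(\tilde\beta,\tilde s)\in\mathcal C}(1-\beta/\tilde\beta).$$
Its coefficients are bounded because $\tilde\beta\ge\kappa Q_*$. Moreover, $\Lambda'(\beta)=1/\beta$ at every vertex of $\mathcal C$. Set
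$$\psi(\beta,s)=\Lambda(\beta)\sum_{A\subset\mathcal C}\omega(A)\varphi_A(\beta,s)=\sum_{p\ge1,\,k\ge0}c_{p,k}\beta^ps^k.$$
Its degree is at most $(2n+2)^2+(2n+2)\le N$, and $|c_{p,k}|\le C$.

Let $\bar\psi(\beta,s)=\chi(s)\psi(\beta,s)$. By Lemma B.1, $\chi=1$ near the vertices of $\mathcal C$. At each vertex $a=(\beta,s)$ we therefore have
$$\nabla\bar\psi(a)=\begin{cases}(\omega(a)/\beta,\ 0),&a\in\mathcal C,\\ (0,0),&a\notin\mathcal C.\end{cases}\tag{12}$$

*Step 2: a direction that no observation sees.* The vector $\xi=(g,\sqrt d\,\Gamma)$ is standard Gaussian. Write (11) as $O_j=y_j+B_j\xi$. The point $y_j$ and the linear map $B_j$ are determined by $\iota$, $y_0$, the seed and the earlier observations. Define
$$\hat g_{p,k}=c_{p,k}\,d^{-p/2}X^{\otimes p},\qquad\hat\xi=\Big(\frac{\hat g}\lambda,\ -\frac{Xz^\top}{D\sqrt d}\Big).$$
Substituting $\hat g$ for $g$ turns $U_q(y)$ into $\bar\psi\big(q\langle X,y\rangle/d,\ q^2s(y)\big)$. By (12), it turns $\nabla(U_1-U_{q_j})(y_j)$ into $(\partial_j\omega)X/d$. Consequently
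$$B_j\hat\xi=\big(\partial_j\omega-\langle\mu_j,z\rangle\big)X/d=0,\qquad0\le j\le n.$$

*Step 3: conditioning.* Suppose that, given the past, $\xi$ is a known vector plus a standard Gaussian vector in a known subspace $V$. After $B_j\xi$ is observed, the same statement holds with $V\cap\ker B_j$. By induction, given $\mathcal F$, the projection of $\xi$ on $\bigcap_j\ker B_j$ is standard Gaussian in that subspace.

The vector $\hat\xi$ is $\mathcal F$-measurable and lies in this subspace. Hence $\langle\xi,\hat\xi\rangle$ has conditional law $\mathcal N(0,\|\hat\xi\|^2)$. Since $\|X\|^2/d\to1$, we have $\|\hat\xi\|=O_P(1/\lambda+1/D)$, and so $\langle\xi,\hat\xi\rangle=o_P(1)$.

On the other hand, Lemma A.2 and the bound on the coefficients give
$$\langle\xi,\hat\xi\rangle=\frac1\lambda\sum_{p,k}c_{p,k}G_{p,k}(X)-\langle\zeta,z\rangle=\sum_pp\,c_{p,0}-\langle\zeta,z\rangle+o_P(1).$$
Finally, $\sum_ppc_{p,0}=\partial_\beta\psi(1,0)=\omega(a_\star)$ by (12). ∎

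### B.3 Completion of the proofs

*Proof of Theorem 3.1.* Use Case I, in which $\mu_0=\nu_0e_*$ and $\mu_j=0$ for $j\ge1$.

On the event $\{a_0\notin\mathcal C\}$, take $\omega=\mathbf 1_{\mathcal C}$ and $z=0$. All slopes vanish, so Lemma B.2 shows that the indicator of this event is $o_P(1)$. Thus $a_0\in\mathcal C$ with high probability. If $\prod_{j\ge1}q_j\ge Q$, Lemma B.1 then gives $\beta_0\ge\kappa Q$.

On the event $\{a_0\in\mathcal C\}$, take $\omega=\nu_0\beta_0\mathbf 1_{\mathcal C}$ and $z=e_*$. Now $\partial_0\omega=\nu_0$ and the other slopes vanish. Lemma B.2 gives
$$\langle\zeta+he_*,e_*\rangle=h+\nu_0\beta_0+o_P(1)\ge\kappa F+\kappa^2(1-F)Q-o_P(1).$$
Apply (10) and let $\kappa\uparrow1$ to obtain $R\ge F+(1-F)Q$. Every sampler satisfies the constraint with $Q=q_T^n$, which proves (4). Under the last hypothesis of the theorem, (2) at the repeated level $T$ is the matching upper bound. ∎

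*Proof of Remark 3.2.* In Case I the learned map is smooth. By Lemma A.1(b), its Lipschitz constant is at most $q_t\big(1+o(1)(1-q_t)\big)$. In our normalization the required constant is $(1+mt^2)^{-1/2}$ with $m<1$. This is at least $q_t\sqrt{1+(1-m)(1-q_t^2)}$, so the requirement holds for large $d$.

Now suppose that derivatives up to order $i$ are returned. They are still affine in $g$. In the definition of $\varphi_A$, raise each ratio to the power $i+1$ and replace the outer square by the power $2i+2$. In the definition of $\Lambda$, raise each factor to the power $i+1$. Increase $N$ to the resulting degree.

Near a vertex $a\in\mathcal C$, we then have $\bar\psi(u)=\omega(a)\log\beta+\text{const}+O(\|u-a\|^{i+2})$. Near any other vertex, $\bar\psi(u)=O(\|u-a\|^{i+2})$. Both functions $\omega$ used above are constant on $\mathcal C$. Hence, for $j\ge1$, all derivatives of orders $1,\dots,i+1$ of $\bar\psi(\beta,s)-\bar\psi(q_j\beta,q_j^2s)$ vanish at $a_j$. The additional observations therefore annihilate $\hat\xi$, and the rest of the proof is unchanged. ∎

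*Proof of Theorem 3.3.* The upper bound is (2). For the lower bound, use Case II.

Within $\mathcal C$, give call edge $j$ the length $\beta_j\nu_j$ and give short edges length zero. If $a_0\in\mathcal C$, join it to a new vertex $\bot$ by an edge of length $\beta_0\nu_0$. Otherwise leave $\bot$ isolated. Define $\omega(a)=\min\{1,\operatorname{dist}(a,\bot)\}$ on $\mathcal C$, and $\omega=0$ elsewhere. Then $\omega$ is constant on clusters, and $|\partial_j\omega|\le\nu_j$ for $0\le j\le n$.

Consider a simple path from $a_\star$ to $\bot$ whose forward call edges are $j_1,\dots,j_k$, in this order. By Lemma B.1, its length is at least
$$\kappa^2\Big(\sum_{i=1}^kq_{j_1}\cdots q_{j_{i-1}}\,\varepsilon_{t_{j_i}}+q_{j_1}\cdots q_{j_k}\Big)\ge\kappa^2b_k.\tag{13}$$
Indeed, the bracket is the normalized certificate of the schedule $t_{j_k},\dots,t_{j_1}$. We distinguish two events.

*First event: $\omega(a_\star)<\kappa^2b_{n-1}$.* By (13), a shortest simple path crosses all $n$ call edges forward, and $\omega(a_\star)\ge\kappa^2b_n$. Along this path all distances to $\bot$ are below $1$, and each edge lowers the distance by exactly its length. Thus $\partial_j\omega=\nu_j$ for every $j$. Lemma B.2 with $z=e_*/\cos\theta$ gives
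$$\|\zeta\|\ge\kappa^2b_n\cos\theta-o_P(1).$$

*Second event: $\omega(a_\star)\ge\kappa^2b_{n-1}$.* The labels are distinct with high probability. When they are, the vector
$$z=\sum_{j=0}^n\frac{\partial_j\omega}{\nu_j\sin\theta}\,e_{\iota_j}$$
satisfies $\langle\mu_j,z\rangle=\partial_j\omega$ and $\|z\|\le\sqrt{n+1}/\sin\theta$. Lemma B.2 gives
$$\|\zeta\|\ge\frac{\kappa^2b_{n-1}\sin\theta}{\sqrt{n+1}}-o_P(1).$$

Choose $\tan\theta=\sqrt{n+1}\,b_n/b_{n-1}$, so that the two bounds agree. Since $h=0$, (10) yields $R\ge\kappa^2b_n\cos\theta$. Letting $\kappa\uparrow1$ proves the theorem. ∎

*Proof of Corollary 3.4.* We return to the original $q_t=(1+mt^2)^{-1/2}$. For both profiles, $0<F\le1$ when $\delta$ is small.

For the first profile, $\varepsilon_t=\delta(1/q_t-1)$. The infimum defining $b_k$ is attained at $1/q_t=\sqrt{b_{k-1}/\delta}$, which is an allowed level. Hence $b_k=2\sqrt{\delta b_{k-1}}-\delta$, and by induction $b_k\sim(4\delta)^{1-2^{-k}}$.

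For the second profile, put $x=b_{k-1}/\delta\le1/\delta$ and suppose that $x\to\infty$. The level $t=x/\sqrt m$ gives $b_k/\delta\le\log x+O(1)$. Conversely, at every level,
$$q_tx+\operatorname{arcsinh}(\sqrt m\,t)\ge q_tx-\log q_t\ge1+\log x.$$
By induction, $b_k\sim\delta\log^{\circ k}(1/\delta)$.

In both cases $b_n/b_{n-1}\to0$, and Theorem 3.3 gives the result. ∎

## C The Gaussian case: derivations

*Proof of Proposition 3.5.* The scheme commutes with translations, so take $\pi=\mathcal N(0,\Sigma)$ with $\Sigma\preceq m^{-1}\mathrm{Id}$. Write $q=q_t$. Then $\Phi_t(x)=Ax$, where
$$A=\Sigma^{1/2}(\Sigma+t^2\mathrm{Id})^{-1/2},\qquad0\preceq A\preceq q\,\mathrm{Id}.$$
Let $(Y_k)$ follow (6) with the exact map and the same noises, starting from $Y_0\sim\pi$ optimally coupled with $X_0$.

*Step 1: invariance.* The $Y_k$ are centered Gaussians. We claim that $\mathbb E\,Y_kY_k^\top=\Sigma$ and $\mathbb E\,Y_kY_{k-1}^\top=A\Sigma$. This holds for $k=1$. If it holds for $k$, then, with $w=w_k$,
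$$\mathbb E\,Y_{k+1}Y_k^\top=wA\Sigma+(1-w)A\Sigma=A\Sigma,$$
$$\mathbb E\,Y_{k+1}Y_{k+1}^\top=w(2-w)A^2(\Sigma+t^2\mathrm{Id})+(1-w)^2\Sigma=\Sigma.$$
Thus $Y_n\sim\pi$.

*Step 2: propagation of errors.* Let $\mathsf T_k$ and $\mathsf U_k$ be the Chebyshev polynomials of the first and second kinds. We have $c_k=\mathsf T_k(1/q)$, so $w_kc_{k+1}=2c_k/q$ for $k\ge1$. Let $\eta_k$ be the network error in step $k$, so that $\|\eta_k\|\le E_t$. The vectors $V_k=c_k(X_k-Y_k)$ satisfy
$$V_1=(A/q)V_0+c_1\eta_0,\qquad V_{k+1}=2(A/q)V_k-V_{k-1}+c_{k+1}w_k\eta_k.$$
Solving this recursion gives
$$V_n=\mathsf T_n(A/q)V_0+\sum_{k=0}^{n-1}c_{k+1}w_k\,\mathsf U_{n-1-k}(A/q)\,\eta_k.$$

On $[0,1]$, each of these polynomials attains its largest absolute value at $1$, where it is positive. Hence $\|X_n-Y_n\|_{L^2}$ is at most the value obtained in the scalar case $A=q$, $V_0=D$, $\eta_k=E_t$. That value solves
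$$x_0=D,\qquad x_{k+1}=w_k(qx_k+E_t)+(1-w_k)x_{k-1}.$$
Substitution shows that $x_k=\frac{E_t}{1-q}+\frac1{c_k}\big(D-\frac{E_t}{1-q}\big)$, which is the stated bound. ∎
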